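# Optimistic planning converges exponentially for stabilizable and detectable switched systems with randomly perturbed costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** OPmin is a tree search that computes near-optimal switching sequences for nonlinear discrete-time systems. Under stabilizability and detectability conditions with linear bounds, it is known to reach accuracy $\varepsilon$ with a budget of order $\varepsilon^{-p}$, where $p$ is explicit and usually large. We show that this slow rate disappears when the stage cost is slightly perturbed. We consider undiscounted costs and add independent noise of relative size $\eta$ to the cost of each mode, on suitable cells of the state space. Such cells always exist for small noise, and the dynamics need no regularity. For each initial state and $\varepsilon\le\eta/2$, OPmin solves the perturbed problem with expected budget $O(\eta^{-p}\ln(\eta/\varepsilon))$. Almost surely, its error decays exponentially with the budget. For small $\eta$, no simulation-based algorithm has a better order on this class. In receding horizon, a large enough budget gives global exponential stability, and for each initial state the running cost almost surely converges to the perturbed optimum faster than exponentially in the budget. Finally, for Lipschitz, exponentially stabilizable systems and almost every $C^2$ stage cost with bounded Hessian and a positive quadratic lower bound, the budget is polylogarithmic in $1/\varepsilon$ from every nonzero initial state.

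## I. Introduction

Optimistic planning (OP) controls a system with $M$ possible inputs by growing the tree of input sequences, always from the most promising leaf [2], [3]. Granzotto, Postoyan, Buşoniu, Nešić and Daafouz [1] adapted it to nonlinear switched systems with unbounded and possibly undiscounted costs. They proved that the resulting algorithm, OPmin, is near-optimal and stabilizing under stabilizability and detectability conditions.

The computational guarantee in [1] is, however, that of exhaustive search. Horizon $d$ is only ensured by a budget $B$ of order $M^d$, so the error bounds decrease like $B^{-1/p}$ for a large exponent $p$. The authors observe much longer horizons in practice and leave their analysis open. To our knowledge, the budgets guaranteed in the later works [5], [6] are also exponential in the horizon. In the planning literature, faster rates are expressed through a branching factor, which measures the growth of the tree of near-optimal sequences [2]–[4]. Convergence is exponential if that tree has bounded width, but this is a hypothesis on the unknown solution of the problem.

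We prove that, in the setting of [1] with linear bounds and no discount, a small random perturbation of the stage cost makes this tree thin. This is a smoothed analysis in the sense of Spielman and Teng [7]: the nominal problem is arbitrary, and only the perturbation is random. The perturbed cost is a time-invariant function of the state and the input. Writing $\eta$ for the size of the noise, we obtain the following for each initial state.

- The expected budget for accuracy $\varepsilon\le\eta/2$ is $O(\eta^{-p}\ln(\eta/\varepsilon))$, and convergence is almost surely exponential (Theorem 1).
- For small $\eta$, this order is optimal in both $\eta$ and $\varepsilon$ among all algorithms that access the system through a simulator (Theorem 2). OPmin attains it without knowing $\eta$.
- In receding horizon with budget $b\eta^{-p}$ and $b$ large, the excess running cost is at most $\exp(-b^{c\ln b})$ times the size of the initial state, with high probability (Theorem 3).

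For Lipschitz systems we also give a statement that involves no noise model. For almost every $C^2$ cost with quadratic bounds, in the sense of prevalence, the budget is polylogarithmic in $1/\varepsilon$ from all nonzero initial states (Theorem 4).

The control assumptions are what makes the proof work. They force a Lyapunov function to decrease along all near-optimal trajectories. Such a trajectory therefore meets each small cell of the state space at most once, and its successive decisions are exposed to independent noise.

That noise separates the best solution from its competitors is the principle of the isolation lemma [8] and of the winner gap estimates of Beier and Vöcking [9]. Our key lemma is closest to the extension of these estimates to several competitors by Röglin and Teng [10]. Those results concern finitely many binary variables, and their bounds grow with the number of variables. Here the horizon is infinite and the bound does not depend on it. Tree search with an independent random cost on every edge was studied by Karp and Pearl [11]. In our model exponentially many edges may share one random variable, and the nominal costs are adversarial.

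The results do not apply to one prescribed, unperturbed cost. Theorem 2 shows that no such result is possible under the assumptions of [1].

Section II states the problem and Section III recalls the algorithm. Section IV contains the main results, and Section V an example. Two proofs are deferred to the appendix.

**Notation.** A *word* is a finite sequence of inputs, and $|w|$ is the length of the word $w$. Words form a tree whose root is the empty word, and $wu$ is the child of $w$ for input $u$. Two words are *incomparable* if neither is a prefix of the other. There are at most $M^d$ pairwise incomparable words of length at most $d$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $M$ and on the constants $L,m,\mu$ of Section IV-A. They may change from line to line.

## II. Problem statement

The plant is
$$x_{k+1}=f_{u_k}(x_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U:=\{1,\dots,M\},\quad M\ge2. \tag{1}$$
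We are given nominal stage costs $\ell^0_u\ge0$ and a function $\sigma\ge0$ that measures the distance to the target set. The stage cost to be minimized is
$$\ell_u(x):=\ell^0_u(x)+\sigma(x)\sum_{i}\xi_{i,u}\,\psi_i(x). \tag{2}$$
The $\psi_i$ are countably many nonnegative functions with $\sum_i\psi_i\le1$. We call $\Omega_i:=\{\psi_i>0\}$ a *cell*. The random variable $\xi_{i,u}\in[0,\bar\eta]$, with $\bar\eta\le1$, is a surcharge for using mode $u$ in cell $i$. These variables are drawn once. A *realization* is any choice of their values in $[0,\bar\eta]$.

Fix an initial state $x$. We write $x_w$ for the state reached by the word $w$, and $J(w)$ for the sum of the $|w|$ stage costs along the way. For an infinite sequence $\mathbf u$, let
$$J(\mathbf u):=\sum_{k=0}^\infty\ell_{u_k}(x_k),\qquad V(x):=\min_{\mathbf u}J(\mathbf u).$$
The minimum exists because $J$ is lower semicontinuous on the compact set of input sequences. The nominal value function $V^0$ is defined in the same way from $\ell^0$.

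We ask how much computation is needed to approximate $V(x)$, and to control (1) at a cost close to $V(x)$.

## III. OPmin

### A. Main idea

Since stage costs are nonnegative, $J(w)$ is a lower bound on the cost of every continuation of $w$. OPmin always refines the smallest of these lower bounds. Its unit of work is an *expansion*, which evaluates $f_u(z)$, $\ell_u(z)$ and $\sigma(f_u(z))$ for all $u$ at one state $z$. The budget $B\ge2$ is the number of expansions.

### B. Algorithm

**Algorithm 1 (OPmin).**

1. Start with the tree reduced to the empty word.
2. Repeat $B$ times: select a leaf $w$ with minimal $J(w)$, and expand it by adding its $M$ children.
3. Return a nonempty expanded word $S$ with minimal $\sigma(x_S)$.

Ties are broken arbitrarily. The exploration is that of [1]. Only step 3 differs, as [1] returns a deepest expanded word. Judging a word by $\sigma$ at its endpoint is in the spirit of the stopping test of [5]. Corollary 1 treats the original output.

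When $V$ is finite, define the *regrets*
$$r_u(z):=\ell_u(z)+V(f_u(z))-V(z),\qquad R(w):=J(w)+V(x_w)-V(x).$$
The Bellman equation gives $r_u\ge0$, and $R(w)$ is the sum of the one-step regrets along $w$. An input $u$ is *optimal* at $z$ if $r_u(z)=0$. Let $\mathcal T^*:=\{w:J(w)\le V(x)\}$.

**Proposition 1.** Suppose $V$ is finite. Every expanded word belongs to $\mathcal T^*$, and both $V(x)-J(S)$ and $R(S)$ lie in $[0,V(x_S)]$. □

*Proof.* Some leaf is always a prefix of an optimal sequence, so the selected leaf costs at most $V(x)$. The two quantities are therefore nonnegative, and their sum is $V(x_S)$. ∎

For $\sigma(x)>0$ and $\varepsilon\in(0,1)$, let $B(\varepsilon,x)$ be the least budget that ensures $\sigma(x_S)\le\varepsilon\sigma(x)$, however ties are broken.

## IV. Main results

### A. Assumptions

We use the stabilizability and detectability conditions of [1, Corollary 1], which originate in [13]. The function $\sigma$ is rescaled to remove one constant.

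**Assumption 1.** There are $L>1$ and a function $W\ge0$ such that, for all $x$, $u$ and all realizations,
$$Y(x):=V(x)+W(x)\le L\sigma(x),\qquad W(f_u(x))-W(x)\le-\sigma(x)+\ell^0_u(x). \qquad\square$$

We set
$$\lambda:=1-\frac1L,\qquad p:=\frac{\ln M}{\ln(1/\lambda)}.$$
Summing the second inequality of Assumption 1 along a trajectory, and then taking an optimal one, gives
$$\sum_k\sigma(x_k)\le W(x)+J(\mathbf u),\qquad \sigma\le Y\le L\sigma. \tag{3}$$
The same inequality gives
$$Y(f_u(z))\le Y(z)-\sigma(z)+r_u(z)\le\lambda Y(z)+r_u(z). \tag{4}$$
By Proposition 1, the budget $B(\varepsilon,x)$ makes both the value error and the regret of $S$ at most $L\varepsilon\sigma(x)$.

The second assumption describes the noise.

**Assumption 2.** There are an integer $m$, a constant $\mu\in(\lambda,1)$, scales $s_i>0$ and $\eta\in(0,\bar\eta]$ such that the following hold.

(i) If $\sigma(z)>0$, then $\psi_i(z)\ge1/m$ for some $i$.

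(ii) On $\Omega_i$, $s_i/m\le\sigma\le s_i$. For every $s>0$, at most $m$ indices $i$ have $s_i\in(s,2s]$.

(iii) If $z,z'\in\Omega_i$ and $z'$ is reachable from $z$ in one or more steps, then $Y(z')>\mu Y(z)$ for all realizations.

(iv) The $\xi_{i,u}$ are independent, with densities bounded by $1/\eta$. □

The basic case is uniform noise on $[0,\eta]$. Item (iii) says that the cells are small. The next result shows that Assumption 2 puts no restriction on the plant.

**Proposition 2.** Suppose the nominal problem satisfies the inequalities of Assumption 1 with a constant $L_0$, and let $L>\max\{L_0,1\}$. There are functions $\psi_i$ such that Assumption 1 and items (i)–(iii) of Assumption 2 hold for all sufficiently small $\bar\eta$. □

*Proof.* Let $Y^0:=V^0+W$. Along a nominally optimal sequence, $\sum_k\sigma(x_k)\le Y^0(x)$. Hence $Y^0\le Y\le(1+\bar\eta)Y^0$. Choose $\mu\in(\lambda,1)$, $\theta>1$ and $\bar\eta$ with
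$$(1+\bar\eta)L_0\le L,\qquad \mu\theta^2(1+\bar\eta)\le1.$$
For $i\in\mathbb Z$, let $s_i:=\theta^{i+1}$ and $\psi_i:=\max\{0,1-|\log_\theta Y^0-i|\}$, with $\psi_i=0$ where $Y^0=0$. On $\Omega_i$ we have $\theta^{i-1}<Y^0<\theta^{i+1}$, which gives (iii). Items (i) and (ii) hold for any integer $m\ge\max\{2,\ \theta^2L,\ 1+\ln2/\ln\theta\}$. ∎

The algorithm does not need to know the cells. For the Lipschitz systems of Section IV-D, geometric cells whose diameter is a small multiple of their distance to the origin can be used instead.

### B. Relationship between budget and accuracy

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\sigma(x)>0$.

(i) For $0<\varepsilon\le\eta/2$,
$$\mathbb E\,B(\varepsilon,x)\le C\eta^{-p}\ln(\eta/\varepsilon).$$

(ii) Almost surely, for all sufficiently large budgets $B$,
$$0\le V(x)-J(S)\le L\sigma(x_S)\le L\,e^{-c\eta^pB}\sigma(x). \qquad\square$$

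We first reduce the budget to a count of near-optimal sequences, and then bound that count.

An infinite sequence is *$\delta$-optimal* if $J(\mathbf u)\le V(x)+\delta$. A word is a prefix of such a sequence if and only if $R(w)\le\delta$. For $t>0$, the *$t$-head* of a $\delta$-optimal sequence is its shortest prefix $w$ with $\sigma(x_w)\le t$, which exists by (3). Distinct $t$-heads are incomparable. Let $N(\delta,t)$ be the number of $t$-heads of $\delta$-optimal sequences.

Define
$$\Phi(w):=V(x)-J(w)+W(x_w)=Y(x_w)-R(w).$$
Then $\Phi\ge0$ on $\mathcal T^*$, and $\Phi(w)\le L\sigma(x_w)$. Assumption 1 gives
$$\Phi(wu)\le\Phi(w)-\sigma(x_w)\le\lambda\Phi(w). \tag{5}$$
Call $w$ *inner* if it has a child in $\mathcal T^*$. For an inner word, (5) implies
$$\sigma(x_w)\le\Phi(w),\qquad R(w)\le Y(x_w)\le L\Phi(w). \tag{6}$$
Let $y_j:=L\lambda^j\sigma(x)$ and $\delta_j:=Ly_j$ for $j\ge0$. *Layer $j$* is the set of inner words with $y_{j+1}<\Phi(w)\le y_j$, and $\nu_j$ is its cardinality.

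**Lemma 1.** Suppose Assumption 1 holds and $\sigma(x)>0$. For every realization:

(i) if $y_j<\sigma(x)$ and $B\ge2+M\sum_{i<j}\nu_i$, then $\sigma(x_S)\le y_j$;

(ii) $\nu_j\le M^j$;

(iii) $\nu_j\le(Lt/y_{j+1})^p\,N(\delta_j,t)$ for all $t\ge y_j$. □

*Proof.* By (5), $\Phi(w)\le y_{|w|}$, and the words of one layer are pairwise incomparable. Words of layer $j$ thus have length at most $j$, which proves (ii).

Under the condition of (i), some nonempty expanded word has a parent $w$ outside layers $0,\dots,j-1$. This parent is expanded and inner, so $\sigma(x_w)\le\Phi(w)\le y_j$. It is nonempty because $y_j<\sigma(x)$. This proves (i).

Now let $w$ be in layer $j$. By (6), it is a prefix of a $\delta_j$-optimal sequence, and $\sigma(x_w)\le t$. The $t$-head $v$ of that sequence is therefore a prefix of $w$. Since $\Phi(v)\le Lt$, (5) gives $y_{j+1}<\lambda^{|w|-|v|}Lt$, that is,
$$M^{|w|-|v|}<(Lt/y_{j+1})^p.$$
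By incomparability, at most $(Lt/y_{j+1})^p$ words of layer $j$ extend a given $v$. This proves (iii). ∎

The next lemma is the main estimate. Its bound does not depend on the length of the heads.

**Lemma 2.** Suppose Assumptions 1 and 2 hold. Let $K:=m/(\mu-\lambda)$ and $0<K\delta\le t\le t'$. Fix arbitrarily all the variables $\xi_{i,u}$ except those with
$$t<s_i\le mLt'. \tag{7}$$
Then, for every integer $q\ge1$,
$$\mathbb P\big(N(\delta,t)>2^{q-1}\ \text{and}\ N(\delta,t')=1\big)\le\Big(\frac{C\delta}{\eta t}\Big)^q e^{-cq^2}. \tag{8}$$
For $t'=\max\{t,\sigma(x)\}$, the condition $N(\delta,t')=1$ always holds. □

*Proof.* The last claim holds because the $t'$-head is then empty.

We only consider sequences of finite cost. By (3), this class does not depend on $\xi$. The cost of each such sequence is an affine function of $\xi$ with nonnegative summable coefficients. Infima of these costs are upper semicontinuous in $\xi$, so the events below are measurable. A sequence *uses* the variable $e=(i,u)$ if the coefficient of $\xi_e$ is positive. Let $a_e:=s_i/m^2$.

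*Step 1: no return.* A $\delta$-optimal trajectory visits each cell with $s_i>t$ at most once. Indeed, suppose it is at $z\in\Omega_i$. Then $Y(z)\ge s_i/m\ge\delta/(\mu-\lambda)$. All its one-step regrets are at most $\delta$. By (4) and induction, all later values of $Y$ are at most $\lambda Y(z)+\delta\le\mu Y(z)$. Assumption 2(iii) excludes a second visit. In particular, the sequence uses at most one variable of that cell.

*Step 2: many heads produce a chain of ties.* Suppose the event in (8) occurs. Let $\mathcal A_0$ be a finite family of more than $2^{q-1}$ sequences that are $\delta$-optimal and have distinct $t$-heads. For $k=1,\dots,q$, we construct a variable $e_k$ and a subfamily $\mathcal A_k$ containing at least half of $\mathcal A_{k-1}$.

The family $\mathcal A_{k-1}$ has at least two members. Take two of them, and let $z$ be the state at which they first choose different inputs $u$ and $v$. Their $t$-heads differ, so $\sigma(z)>t$.

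Their $t'$-heads agree, so $z$ occurs at or after the end of that common head. At its end $Y\le Lt'$. This bound persists by (4), since $\delta\le t'$. Thus $\sigma(z)\le Lt'$.

Choose $i$ with $\psi_i(z)\ge1/m$. This cell satisfies (7). The two sequences use $(i,u)$ and $(i,v)$, respectively, with coefficient at least $s_i/m^2$. By Step 1, no member of $\mathcal A_{k-1}$ uses both variables. Let $e_k$ be one of the two that is used by at most half of the members, and let $\mathcal A_k$ consist of the members that do not use it. The variables $e_1,\dots,e_q$ are distinct.

For any list of distinct variables $e_1,\dots,e_q$, define
$$F_k:=\inf\{J(\mathbf u):\mathbf u\text{ uses none of }e_1,\dots,e_k\},$$
$$G_k:=\inf\{J(\mathbf u):\mathbf u\text{ uses none of }e_1,\dots,e_{k-1},\text{ and uses }e_k\text{ with coefficient}\ge a_{e_k}\}.$$
Let $E_k$ be the event that both are finite and $|F_k-G_k|\le\delta$. For the list just constructed, $F_k$ and $G_k$ lie in $[V(x),V(x)+\delta]$. Hence $E_1,\dots,E_q$ all occur.

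*Step 3: probability of one chain.* Fix a deterministic list of distinct variables satisfying (7). The event $E_k$ does not depend on $\xi_{e_1},\dots,\xi_{e_{k-1}}$. As a function of $\xi_{e_k}$, $F_k$ is constant, while $G_k$ increases with slope at least $a_{e_k}$. Given all the other variables, $E_k$ therefore confines $\xi_{e_k}$ to an interval of length $2\delta/a_{e_k}$. Integrating over $\xi_{e_1}$ first, then over $\xi_{e_2}$, and so on, gives
$$\mathbb P(E_1\cap\dots\cap E_q)\le\prod_{k=1}^q\frac{2\delta}{\eta\,a_{e_k}}.$$

*Step 4: sum over chains.* Number the variables satisfying (7) as $h=0,1,\dots$ by increasing scale, and let $\vartheta:=2^{-1/(mM)}$. By Assumption 2(ii), variable $h$ has scale at least $t\vartheta^{-h}/2$. The probability in (8) is thus at most
$$\Big(\frac{4m^2\delta}{\eta t}\Big)^q q!\sum_{0\le h_1<\dots<h_q}\vartheta^{h_1+\dots+h_q}
\le\Big(\frac{4m^2\delta}{(1-\vartheta)\eta t}\Big)^q q!\,\vartheta^{q(q-1)/2}.$$
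Finally, $q!\,\vartheta^{q(q-1)/2}\le C^qe^{-cq^2}$. ∎

*Proof of Theorem 1(i).* Set $t_j:=2K\delta_j/\eta$ and $N_j:=N(\delta_j,t_j)$. Lemmas 1(iii) and 2 give
$$\nu_j\le C\eta^{-p}N_j,\qquad \mathbb P(N_j>a)\le Ce^{-c\ln^2a}\quad(a\ge1). \tag{9}$$
In particular, $\mathbb EN_j\le C$.

Let $j_0:=\lceil\ln\eta/\ln\lambda\rceil$, and let $j_\varepsilon$ be the least $j$ with $L\lambda^j\le\varepsilon$. Then $M^{j_0}\le M\eta^{-p}$ and $j_\varepsilon-j_0\le C\ln(\eta/\varepsilon)$. We bound the layers below $j_0$ by Lemma 1(ii) and the others by (9). Lemma 1(i) gives
$$B(\varepsilon,x)\le C\eta^{-p}\Big(1+\sum_{j_0\le j<j_\varepsilon}N_j\Big).$$
Taking expectations proves the claim. ∎

Item (ii) is proved in Appendix A. It also answers the question of [1] on the horizon, when $\sigma$ cannot collapse in a single step.

**Corollary 1.** Suppose the conditions of Theorem 1 hold and $\sigma(f_u(z))\ge a\sigma(z)$ for some $a\in(0,1)$ and all $z,u$. Almost surely, for all large $B$, the horizon $d(x)$ returned by the algorithm of [1] satisfies
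$$d(x)\ge\frac{c\eta^p}{\ln(1/a)}\,B-1. \qquad\square$$

*Proof.* We have $a^{|S|}\sigma(x)\le\sigma(x_S)$ and $d(x)\ge|S|-1$. Apply Theorem 1(ii). ∎

The horizon thus grows linearly with the budget, whereas [1, Proposition 2] guarantees logarithmic growth.

The factor $\eta^{-p}$ can be very large. The next theorem shows that it is unavoidable, as is the logarithm. The argument is of the kind used by Dechter and Pearl [12] to prove the optimality of best-first search.

**Theorem 2.** Fix $M\ge2$, $L>1$, $m\ge L+1$ and $\mu\in(\lambda,1)$. There are $c,\eta_0>0$ such that the following holds for $0<2\varepsilon\le\eta\le\eta_0$. Consider a possibly randomized algorithm that accesses the problem only through expansions, at states of its choice. Suppose it estimates $V(x)$ within $L\varepsilon\sigma(x)$ with probability at least $2/3$, for every problem satisfying Assumptions 1 and 2 with these constants and $\bar\eta=\eta$. Then, on one such problem, its expected number of expansions is at least $c\eta^{-p}\ln(\eta/\varepsilon)$. □

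*Proof.* Let $\rho:=1-(1+\eta)/L$, and take $\eta_0$ so small that $\rho\ge\max\{\lambda/2,4\eta\}$. Identify the words with distinct nonzero points of $\mathbb R^n$, and start from the empty word. Set
$$f_u(w):=wu,\qquad\sigma(w):=\rho^{|w|},\qquad \ell^0_1:=\sigma,\qquad\ell^0_u:=(1+\eta)\sigma\quad(u\ne1).$$
At all other points, $\sigma=0$ and $f_u=0$. Let $\psi_k$ be the indicator of the words of length $k$, let $s_k:=\rho^k$, and let the noise be uniform on $[0,\eta]$.

The constant input $1$ is optimal and costs at most $(1+\eta)\sigma/(1-\rho)=L\sigma$. No trajectory returns to a cell. Both assumptions therefore hold, with $W=0$.

Let $D\ge1$ be the largest integer with $\rho^D\ge4\eta$. Consider a word $w$ made of $k$ ones followed by any $D$ inputs, where $\eta\rho^k\ge2\varepsilon$. Every stage cost lies between $\sigma$ and $(1+2\eta)\sigma$. For every realization,
$$V(x)-J(w)\ge\frac{\rho^{k+D}-2\eta\rho^k}{1-\rho}\ge\frac{2L\eta\rho^k}{1+\eta}>2L\varepsilon.$$

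Form a second problem by redirecting the last transition of $w$ to the origin. It satisfies the same assumptions, and its value is at most $J(w)$. Run the algorithm on both problems with the same noise and the same internal randomness. Unless it expands the parent of $w$, it gives the same answer on both, and one of the two answers is wrong. On the first problem, it therefore expands that parent with probability at least $1/3$.

Each admissible $k$ gives $M^{D-1}$ parents, at depth $k+D-1$. There are at least $c\ln(\eta/\varepsilon)$ admissible values of $k$. Finally, $\ln M/\ln(1/\rho)=p-O(\eta)$, so $M^{D-1}\ge c\eta^{-p}$. ∎

Each realization above is itself a deterministic problem satisfying the conditions of [1]. Taking $\eta=2\varepsilon$ shows that the budget $\varepsilon^{-p}$ cannot be improved in the worst case.

**Remark 1.** Theorem 1, and Theorem 3 below, use no structure of the state space. A discount factor $\gamma<1$ can thus be handled by adding a state $\tau\in\{1,\gamma,\gamma^2,\dots\}$ with $\tau^+=\gamma\tau$, and multiplying $\ell^0$, $\sigma$ and $W$ by $\tau$. The perturbation then depends on time. In the setting of [2], where $\ell^0\in[0,1]$, one can take $\sigma=\tau$, $W=\tau/(1-\gamma)$ and one cell per time step, with no condition on the dynamics. □

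### C. Stability and near-optimality in closed loop

We now run Algorithm 1 at every time step, with a fixed budget, and apply the first input of $S$. As in [1], [14], the *running cost* $V^{\rm run}(x)$ of a closed-loop solution is the sum of its stage costs.

**Theorem 3.** Suppose Assumptions 1 and 2 hold. There are $b_0,c>0$, depending only on $M,L,m,\mu$, such that the following holds for $b\ge b_0$ and any budget $B\ge b\eta^{-p}$. Let $\omega:=b^{c\ln b}$.

(i) For every realization, all closed-loop solutions satisfy
$$\sigma(x_k)\le L\Big(1-\frac1{2L}\Big)^k\sigma(x_0).$$

(ii) For each $x$, with probability at least $1-2/\omega$, every closed-loop solution from $x$ applies optimal inputs until $\sigma$ first drops to $e^{-\omega}\sigma(x)$ or below, and
$$V(x)\le V^{\rm run}(x)\le V(x)+e^{-\omega}\sigma(x). \qquad\square$$

*Proof.* Choose $j\ge1$ with $L^2\lambda^j\le1/2$, and take $b_0\ge M^{j+1}$. At a state $z$ with $\sigma(z)>0$, Lemma 1(i)–(ii) and Proposition 1 show that the applied input satisfies $r_u(z)\le\sigma(z)/2$.

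This also holds if $\sigma(z)=0$. In that case all inner words end in $\{\sigma=0\}$, by (5) and (6). Since $B\ge M+2$, a word of length two is expanded, and its parent is a nonempty expanded inner word.

By (4), $Y$ decreases by at least $\sigma/2$ at each step. Together with (3), this proves (i). It also shows that the total regret incurred from any state $z$ onward is at most $Y(z)$. Since $V(x_k)\to0$, the total regret from $x$ equals $V^{\rm run}(x)-V(x)$. This proves (ii) when $\sigma(x)=0$.

Let $\sigma(x)>0$. The states of the closed loop depend on the noise, so we work in the tree rooted at $x$. With $j_0$ and $N_i$ as in the proof of Theorem 1(i), set $h:=j_0+\lfloor b^{1/3}\rfloor$. For $j\ge0$, let $\mathcal G_j$ be the event that
$$N(\delta_{j+h},\,y_{j+1}/L)=1\qquad\text{and}\qquad N_i\le\sqrt b\quad\text{for }j+j_0\le i<j+h.$$
Lemma 2 with $q=1$ and (9) give, for $b_0$ large and a suitable $c_1>0$,
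$$1-\mathbb P(\mathcal G_j)\le C\lambda^{b^{1/3}}+Cb^{1/3}e^{-c\ln^2b}\le b^{-3c_1\ln b}.$$

Suppose $\mathcal G_j$ occurs. Let $w$ satisfy $R(w)=0$ and $y_{j+1}<Y(x_w)\le y_j$. We claim that OPmin returns an optimal first input at $x_w$.

Since $R(w)=0$, the tree $\mathcal T^*$ of the state $x_w$ is the subtree of $\mathcal T^*$ below $w$, with the same functions $\Phi$ and $R$. By (5), it meets only layers $i\ge j$, and has at most $\min\{M^{i-j},\nu_i\}$ words in layer $i$. By (9), it has at most $C\eta^{-p}b^{5/6}$ words in the layers with index below $j+h$.

For $b_0$ large, we have $y_{j+h}<\sigma(x_w)$, and the budget exceeds $2+MC\eta^{-p}b^{5/6}$. The proof of Lemma 1(i) then shows that the returned word $S$ ends at a state with $\sigma\le y_{j+h}$. By Proposition 1, $wS$ is a prefix of a $\delta_{j+h}$-optimal sequence.

Along $w$ the function $Y$ decreases, so all states up to and including $x_w$ have $\sigma>y_{j+1}/L$. The $(y_{j+1}/L)$-head of this sequence is therefore strictly longer than $w$. On $\mathcal G_j$ it is also the head of an optimal sequence. The first input of $S$ is thus optimal, as claimed.

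Let $H:=\lceil b^{2c_1\ln b}\rceil$. With probability at least $1-2b^{-c_1\ln b}$, all of $\mathcal G_0,\dots,\mathcal G_{H-1}$ occur. By induction, the closed loop then applies optimal inputs until $Y\le y_H$. The remaining regret is at most $y_H=L\lambda^H\sigma(x)$. For $b_0$ large, $L\lambda^H\le\exp(-b^{c_1\ln b})$, which gives (ii) with $c=c_1$. ∎

With $b=\eta^pB$, the failure probabilities are summable over $B$. For each $x$, the bound in (ii) therefore holds almost surely for all large budgets. The excess running cost then decreases faster than any exponential in $B$. The bound of [1, Theorem 3] is of order $B^{-1/p}$.

**Remark 2.** These guarantees concern the perturbed cost. By the proof of Proposition 2, a sequence that is optimal for it has nominal cost at most $V^0(x)+\bar\eta L\sigma(x)$. □

### D. Guarantees for almost every stage cost

Let $\mathcal E$ be the Banach space of tuples $(\ell_1,\dots,\ell_M)$ of $C^2$ functions on $\mathbb R^n$ that have bounded Hessians and vanish at the origin together with their gradients. The norm is the supremum of the operator norms of the Hessians. Let $\mathcal O\subset\mathcal E$ be the open set of costs such that $\ell_u(x)\ge a|x|^2$ for some $a>0$ and all $x,u$.

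We use the substitute for Lebesgue null sets introduced by Hunt, Sauer and Yorke [15]. A Borel subset of $\mathcal E$ is *shy* if some compactly supported probability measure gives zero mass to all its translates. Subsets of shy sets are also called shy. A countable union of shy sets is shy [15].

**Theorem 4.** Suppose the maps $f_u$ are globally Lipschitz, with $f_u(0)=0$. Suppose that, for some $A\ge1$, every $x$ admits an input sequence with $\sum_k|x_k|^2\le A|x|^2$. Take $\sigma(x)=|x|^2$. For every $\ell\in\mathcal O$ outside a shy set, the following hold as $\varepsilon\to0$.

(i) For Lebesgue-almost every $x$, $B(\varepsilon,x)\le(\ln(1/\varepsilon))^{1+o(1)}$.

(ii) There is $\kappa$, depending on the system and on $\ell$, such that for every compact $\mathcal K\subset\mathbb R^n\setminus\{0\}$,
$$\sup_{x\in\mathcal K}B(\varepsilon,x)=O\big((\ln(1/\varepsilon))^\kappa\big). \qquad\square$$

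The proof is in Appendix B. The dynamics are not perturbed, and every mode may be unstable. Item (ii) also covers initial states chosen with knowledge of the cost, such as those at which two inputs are exactly tied.

## V. Example

Consider the switched cubic integrator of [1],
$$x_1^+=x_1+K_u(x),\qquad x_2^+=x_2+K_u(x)^3,$$
with $K_1=-x_1$, $K_2=x_2^{1/3}$ and $K_3=(\sqrt{7/12}-1/2)\,x_2^{1/3}$. Here $\sigma=|x_1|^3+|x_2|$, $\ell^0_u=\sigma+|K_u|^3$ and $W=0$. The dynamics are not Lipschitz.

We check stabilizability directly. Input $1$ costs at most $2\sigma(x)$ and leads to a state $(0,z)$ with $|z|\le\sigma(x)$. From there, the inputs $2,3,1$ cost at most $11.81|z|$ and lead to $(0,z')$ with $|z'|\le0.329|z|$. Repeating this cycle gives $V^0\le19.7\sigma$. The construction of Proposition 2 applies with $L=20$, $\mu=0.97$, $\theta=1.01$ and any $\bar\eta\le0.01$. The resulting stage costs are within one percent of the nominal ones.

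With these constants $p\approx21.4$, so the worst-case error bound is about $B^{-0.047}$. After the perturbation, Theorem 1 shows that each further digit of accuracy adds only a constant to the bound on the expected budget. That constant is too large to predict the budgets used in the simulations of [1]. The conclusion concerns the rate of convergence.

## VI. Conclusion

Under stabilizability and detectability conditions with linear bounds, we have determined the smoothed complexity of undiscounted planning for switched systems. For small noise it is of order $\eta^{-p}\ln(\eta/\varepsilon)$, and OPmin attains it. The same estimate gives faster than exponential convergence of the running cost, and polylogarithmic budgets for almost every $C^2$ cost with quadratic bounds when the dynamics are Lipschitz. The proofs need independent noise at every scale of the state. They do not settle whether the budget is logarithmic for almost every member of a finite-dimensional family, such as the quadratic costs.

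## Appendix

### A. Proof of Theorem 1(ii)

Let $\mathcal F_j$ be the $\sigma$-algebra generated by the variables with $s_i>y_j$. Let $\xi^j$ be obtained from $\xi$ by setting all other variables to zero. This can only lower the cost of a sequence.

It lowers $V(x)$ by at most $\delta_j$. To see this, take a sequence that is optimal for $\xi^j$. From its first visit to a cell with $s_i\le y_j$, the sum of $\sigma$ along it is at most $Ly_j=\delta_j$, by (3). Restoring the noise thus adds at most $\delta_j$ to its cost.

Every $\delta_j$-optimal sequence for $\xi$ is therefore $2\delta_j$-optimal for $\xi^j$. Write $N^j(\cdot,\cdot)$ for the number of heads under $\xi^j$. The head of a given sequence does not depend on the noise, so
$$N_j\le\widetilde N_j:=N^j(2\delta_j,t_j).$$
The variable $\widetilde N_j$ is $\mathcal F_j$-measurable. Since $t_j>y_j$, Lemma 2 applies to it and gives $\mathbb E\widetilde N_j^2\le C$.

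Let $j':=j-\lfloor\sqrt j\rfloor$ and $t_j':=y_{j'}/(mL)$. We discard the finitely many $j$ with $t'_j<t_j$. Set $Z_j:=\widetilde N_j$ if $N^j(2\delta_j,t_j')=1$, and $Z_j:=0$ otherwise. Lemma 2 with $q=1$ gives
$$\mathbb P(Z_j\ne\widetilde N_j)\le C\lambda^{\sqrt j}/\eta.$$
By the Borel–Cantelli lemma, almost surely $Z_j=\widetilde N_j$ for all large $j$.

For $(t,t')=(t_j,t'_j)$, the variables satisfying (7) are independent of $\mathcal F_{j'}$. Lemma 2 therefore gives $\mathbb E[Z_j\mid\mathcal F_{j'}]\le C$.

Let $X_j:=Z_j-\mathbb E[Z_j\mid\mathcal F_{j'}]$. This variable is $\mathcal F_j$-measurable and $\mathbb EX_j^2\le C$. Moreover, $\mathbb EX_iX_j=0$ for $i\le j'$. Hence
$$\mathbb E\Big(\sum_{j\le H}X_j\Big)^2\le CH^{3/2}.$$
By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $\sum_{j\le H}X_j\le H$ for all large powers of two $H$. Since $Z_j\ge0$, it follows that almost surely
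$$\limsup_{H\to\infty}\frac1H\sum_{j\le H}N_j\le C.$$
By (9) and Lemma 1(i), almost surely $B(\varepsilon,x)\le C\eta^{-p}\ln(1/\varepsilon)$ for all small $\varepsilon$. Take $\varepsilon=\exp(-\eta^pB/C)$ and apply Proposition 1. ∎

### B. Proof of Theorem 4

For an integer $k\ge1$, let $\mathcal O_k$ be the set of costs with $\|\ell\|\le k$ and $\ell_u\ge|x|^2/k$. It suffices to prove that the exceptional part of each $\mathcal O_k$ is shy. In this proof, constants may depend on $k$ and on the system.

Rescale $\sigma$ to $|x|^2/(2k)$, which does not change $B(\varepsilon,x)$. Every cost with
$$\ell_u(0)=0,\qquad\ell_u\ge\sigma,\qquad|\nabla\ell_u(x)|\le2k|x| \tag{10}$$
satisfies the inequalities of Assumption 1 with $W=0$ and $L=2k^2A$.

*Step 1: continuity.* Let $\Lambda\ge2$ be a Lipschitz constant for the $f_u$, and let $V_d$ be the least cost of a word of length $d$. By (5), $0\le V-V_d\le L\lambda^d\sigma$.

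Suppose $|z|,|z'|\le r$ and $|z-z'|\le\beta r$, with $0<\beta\le1$. The costs of a word of length $d$ from $z$ and from $z'$ differ by at most $C\Lambda^{2d}\beta r^2$. Choosing $d$ with $(\lambda/\Lambda^2)^d$ comparable to $\beta$ gives
$$|V(z)-V(z')|\le C\beta^\alpha r^2,\qquad\alpha:=\frac{\ln(1/\lambda)}{\ln(\Lambda^2/\lambda)}. \tag{11}$$
Write $R_z$ for the regret from $z$. Applying (11) also to the endpoints of a word $w$, with radius $\Lambda^{|w|}r$, gives
$$|R_z(w)-R_{z'}(w)|+|\sigma(z_w)-\sigma(z'_w)|\le C\Lambda^{2|w|}\beta^\alpha r^2. \tag{12}$$

The approximation by $V_d$ also shows that $V$ is continuous in $(\ell,x)$. For $x\ne0$, the number of inner words with $\Phi(w)\ge\varepsilon\sigma(x)$ is then upper semicontinuous in $(\ell,x)$, and so is its maximum over a compact set of such states. This number controls $B(\varepsilon,x)$ as in Lemma 1(i), and it is bounded by a sum of $O(\ln(1/\varepsilon))$ layer sizes. We define the exceptional set by the failure of (i) or (ii) for this number, so that it is Borel.

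*Step 2: the measure.* Take a smooth partition of unity $(\psi_i)$ of $\mathbb R^n\setminus\{0\}$ made of the dyadic dilates of finitely many compactly supported functions. Choose the supports small relative to their distance to the origin. By (11), items (i)–(iii) of Assumption 2 then hold for all costs satisfying (10), with $\mu=(1+\lambda)/2$, $s_i=\sup_{\Omega_i}\sigma$ and some $m$.

The functions $\sigma\psi_i$ have uniformly bounded Hessians and supports of bounded overlap. For $\bar\eta$ small, every perturbation $g_u=\sigma\sum_i\xi_{i,u}\psi_i$ thus satisfies $|\nabla g_u(x)|\le|x|/(2k)$. Let the $\xi_{i,u}$ be independent and uniform on
$$\big[0,\ \bar\eta/\ln(e+|\ln s_i|)\big].$$
These amplitudes tend to zero as $|\ln s_i|\to\infty$. The series for $g$ therefore converges in $\mathcal E$, uniformly over the product of these intervals, and the law of $g$ has compact support.

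Let $\ell^0\in\mathcal E$. If $\ell^0+g\in\mathcal O_k$ for some $g$ in this support, then $\ell^0\ge\sigma$ and all realizations satisfy (10). It remains to prove that, for such $\ell^0$, (i) and (ii) hold almost surely. Note that Lemma 2 uses the density bound only for the variables satisfying (7).

*Step 3: proof of (i).* Fix $x\ne0$. The variables with $y_j<s_i\le mL\sigma(x)$ have densities at most $C_x\ln(j+2)$, where $C_x$ depends on $x$. Using this value as $1/\eta$ in the definition of $t_j$, we obtain (9) again. The Borel–Cantelli lemma gives $\nu_j\le j^{o(1)}$ almost surely. Summing over the layers and applying Fubini's theorem proves (i).

*Step 4: a bound for all states.* Write $N_z$ for the number of heads from $z$. We claim that there is an integer $q$ such that, almost surely, for all large integers $H$,
$$N_z\big(e^{-2D}\sigma(z),\,e^{-D}\sigma(z)\big)\le2^q \tag{13}$$
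for all $z$ with $|\ln\sigma(z)|\le H$ and all integers $D\in[\ln H,H]$.

For large $D$, (4) shows that $Y$ contracts by the factor $\mu$ at each step of a head counted in (13). These heads thus have length at most $CD$. Cover the set of states $z$ by a net of relative mesh $e^{-C_1D}$, with at most $CHe^{nC_1D}$ points. Let $z'$ be a net point next to $z$.

If $C_1$ is large enough, (12) shows that each head from $z$ has regret at most $4e^{-2D}\sigma(z')$ from $z'$. It also shows that the proper prefixes of this head, applied from $z'$, end at states with $\sigma>e^{-D}\sigma(z')/4$. Distinct heads from $z$ are incomparable, so they extend to distinct heads from $z'$. The left side of (13) is therefore at most
$$N_{z'}\big(4e^{-2D}\sigma(z'),\,e^{-D}\sigma(z')/4\big).$$

The relevant densities are at most $C\ln H\le CD$. By Lemma 2, the last count exceeds $2^q$ with probability at most $(CDe^{-D})^q$. For $q>nC_1+2$, these probabilities are summable over the net points, over $H\le e^D$ and over $D$. This proves the claim.

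*Step 5: proof of (ii).* Let $x\in\mathcal K$ and let $j$ be large, uniformly on $\mathcal K$. By (4), all $\delta_j$-optimal trajectories stay in $\{\sigma\le L\sigma(x)\}$. Choose $H=\lceil Cj\rceil$ so that $[\delta_j,L\sigma(x)]\subset[e^{-H},e^H]$.

Follow a $\delta_j$-optimal sequence in stages. At the current state $z$, stop if $\sigma(z)\le e^2H^2\delta_j$. Otherwise, let
$$D:=\big\lfloor\tfrac12\ln(\sigma(z)/\delta_j)\big\rfloor\in[\ln H,H].$$
The rest of the sequence is $e^{-2D}\sigma(z)$-optimal from $z$. By (13), its $e^{-D}\sigma(z)$-head is one of at most $2^q$ words. Move to the end of that head. The next value of $D$, if there is one, is at most $D/2+1$. The process therefore stops within $\lceil\log_2H\rceil$ stages, and
$$N(\delta_j,\,e^2H^2\delta_j)\le(2H)^q.$$
Lemma 1(iii) gives $\nu_j\le Cj^{2p+q}$ for all large $j$, uniformly on $\mathcal K$. The finitely many remaining layers are bounded by Lemma 1(ii). Summing over the layers proves (ii) with $\kappa=2p+q+1$. ∎

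## References

[1] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Optimistic planning for the near-optimal control of nonlinear switched discrete-time systems with stability guarantees. In *IEEE Conference on Decision and Control*, 2019. arXiv:1908.01404.

[2] J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. In *European Workshop on Reinforcement Learning*, 2008.

[3] R. Munos. From bandits to Monte-Carlo tree search: The optimistic principle applied to optimization and planning. *Foundations and Trends in Machine Learning*, 7(1), 2014.

[4] P. L. Bartlett, V. Gabillon, J. Healey, and M. Valko. Scale-free adaptive planning for deterministic dynamics & discounted rewards. In *International Conference on Machine Learning*, 2019.

[5] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Stable near-optimal control of nonlinear switched discrete-time systems: An optimistic planning-based approach. *IEEE Transactions on Automatic Control*, 67(5), 2022.

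[6] M. Granzotto, R. Postoyan, D. Nešić, J. Daafouz, and L. Buşoniu. An optimistic planning algorithm for switched discrete-time LQR. arXiv:2508.19054, 2025.

[7] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

[8] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[9] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[10] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *IEEE Symposium on Foundations of Computer Science*, 2009.

[11] R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21, 1983.

[12] R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 32(3), 1985.

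[13] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Model predictive control: For want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control*, 50(5), 2005.

[14] L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control*, 53(9), 2008.

[15] B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27(2), 1992.
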